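# An $O(n^{0.195})$-approximation algorithm for the $k$-Steiner Forest problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** $k$-Steiner Forest; dense subgraph; tree embedding; approximation algorithm

**Abstract.** In the $k$-Steiner Forest problem we are given an undirected $n$-vertex graph with nonnegative edge costs and a set of demand pairs, and we must connect at least $k$ of the pairs as cheaply as possible. Zhang and Xia approximated the problem within $O(n^{2/3}\log k)$. The best ratio in the literature is now $\tilde O(n^{1/4})$, due to Zhao and Xiao. We give a randomized polynomial-time algorithm with expected ratio $O(n^{0.195})$. The same ratio follows for single-vehicle non-preemptive Dial-a-Ride in $n$-point metrics.

## 1. Introduction

An instance of $k$-Steiner Forest ($k$-Forest for short) consists of an undirected graph $G$ on a set $V$ of $n$ vertices, nonnegative edge costs, a set $D$ of distinct vertex pairs called demands, and an integer $k\le |D|$. The task is to find a cheapest forest that connects at least $k$ demands. We write $OPT$ for its cost.

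Hajiaghayi and Jain [8] introduced the problem. On a unit-cost star it is the Smallest $k$-Edge Subgraph problem, for which the best known ratio is $n^{3-2\sqrt2+\varepsilon}\approx n^{0.172}$, due to Chlamtáč, Dinitz and Krauthgamer [4].

For general graphs, Segev and Segev [10] obtained the ratio $O(n^{2/3}\log|D|)$ by Lagrangian relaxation. Zhang and Xia [11] obtained $O(n^{2/3}\log k)$ by greedy covering. Gupta, Hajiaghayi, Nagarajan and Ravi [7] achieved $\tilde O(\min\{\sqrt n,\sqrt k\})$. Under the Strongish Planted Clique Hypothesis no ratio $o(\sqrt k)$ is possible [9], but the dependence on $n$ has been improved several times. Dinitz, Kortsarz and Nutov [5] reached $n^{0.448}$ for unit costs. For arbitrary costs, Chlamtáč [3] reached $n^{0.3+\varepsilon}$, and Zhao and Xiao [12] then reached $O(n^{1/4}\log^{12}n)$. The last two algorithms are randomized.

### 1.1. Our results and techniques

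For every fixed $\varepsilon>0$ we approximate $k$-Forest within expected ratio $O(n^{100/513+\varepsilon})$ in polynomial time (Theorem 12). Since $100/513<0.19494$, this gives $O(n^{0.195})$. The degree of the polynomial is a very large constant.

The outer part of the algorithm uses known ideas. Demands are covered greedily, as in [11,7]. As in [3], the graph is replaced by a tree of constant depth and the demand graph is made nearly regular. Cutting terminals into blocks, and recursing after moving terminals to their ancestors, are variants of steps in [12]. Both [3] and [12] also build candidates from the demand neighbourhood of one terminal.

Our candidates come from longer sequences of operations. Two operations correspond to the backbone and hair steps of the caterpillar algorithms for dense subgraphs [2,4]. A third enlarges a set of terminals to the subtrees that contain them.

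The difficulty is that a candidate with few terminals may be scattered over many subtrees, and so be expensive. We show that if it is too scattered, the third operation produces a better candidate. This gives inequalities that every candidate must satisfy if the algorithm fails (Lemmas 6–10). A potential argument shows that they cannot all hold.

## 2. The greedy reduction to layered graphs

Throughout, $\rho=n^{100/513}=n^{1/5.13}$.

A *layered graph* is an edge set $E_0\subseteq A\times B$ with $|A|,|B|\le n$, together with a sequence of at most $L$ partitions of each side, where $L$ is a constant. The partitions are called *levels*, and their parts *clusters*. On each side, the first level has one cluster, each level refines the previous one, and the last consists of singletons. The last levels of $A$ and $B$ are denoted by $X$ and $Y$. For $F\subseteq E_0$ and a level $W$, let $W(F)$ be the set of clusters of $W$ that contain an endpoint of an edge of $F$.

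We say that $F$ is a *$\delta$-match* of $F^*$ if
$$|F|\ge n^{-\delta}|F^*|\qquad\text{and}\qquad |W(F)|\le n^{\delta}\rho\,|W(F^*)|\quad\text{for every level }W.$$
A *selector* for $(L,\delta)$ is a deterministic polynomial-time algorithm that outputs a list of subsets of $E_0$. For $n\ge n_0(L,\delta)$, the list must contain a $\delta$-match of every nonempty subset of $E_0$.

**Lemma 1.** *If selectors exist for all constants $L$ and $\delta>0$, then for every fixed $\varepsilon>0$, $k$-Forest has a polynomial-time algorithm with expected ratio $O(\rho n^\varepsilon)$.*

**Proof.** Instances of bounded size are solved exactly. We may assume that $G$ is connected, that costs are positive, and that each demand has two distinct ends. Indeed, demands with equal ends are free, and demands split between components can be dropped. The components can then be joined by bridges, which are deleted at the end. If the zero-cost edges do not solve the instance, raise their cost to $1/n$ times the least positive cost. This at most doubles $OPT$.

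We use the embedding of Fakcharoenphol, Rao and Talwar [6]. In polynomial time it samples a rooted tree whose leaves, all at height $0$, are the vertices of $G$. Edges between heights $i$ and $i+1$ have length $w_i=2^iw_0$. Tree distances dominate those of $G$, and exceed them by a factor $O(\log n)$ in expectation.

For $F\subseteq D$, let $\mathrm{cost}(F)$ be the length of the union of the tree paths of its demands. We can connect $F$ in $G$ at cost at most $2\,\mathrm{cost}(F)$, by joining the leaves of each component in depth-first order. If $D^*$ consists of $k$ demands connected by an optimal forest, then $\mathbb E[\mathrm{cost}(D^*)]=O(\log n)\,OPT$.

Put $\delta=\varepsilon/4$, $R=\lceil1/\delta\rceil$ and $q=\lceil\delta\log_2n\rceil$. The *height* of a demand is that of the lowest common ancestor of its ends. Given a height $J$, let $i_r=\max\{0,J-rq\}$ for $0\le r\le R$. For $1\le j\le R$, class $j$ consists of the demands with height in $(i_j,i_{j-1}]$. Class $R+1$ consists of those with height at most $i_R$.

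We view class $j$ as a layered graph on two copies of $V$. Its levels are the trivial partition, the partitions by ancestors at heights $i_r$ for $j\le r\le R$, and the singletons.

> **Algorithm $\mathcal A$**
>
> **input:** $G$, $D$, $k$. **output:** a forest connecting at least $k$ demands.
>
> 1. Sample the tree.
> 2. While $k'>0$ demands are still needed, run the selector on the unchosen demands of every class, for every $J$. Among the outputs of size at least $k'n^{-\delta}/(R+1)$, choose one of least cost.
> 3. Connect all chosen demands in $G$ and return a spanning forest of the result.

Consider one iteration. At least $k'$ demands of $D^*$ are unchosen. Let $J$ be their greatest height, so that $w_J\le\mathrm{cost}(D^*)$. Some class $j$ contains a set $F^*$ of at least $k'/(R+1)$ of them.

For $F$ in this class, let $N_r(F)$ be the number of clusters at height $i_r$ that $F$ touches, summed over both sides. Then
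$$\tfrac12w_{i_r}N_r(F)\le\mathrm{cost}(F)\quad(j\le r\le R),\qquad \mathrm{cost}(F)\le w_J+2^q\sum_{r=j}^Rw_{i_r}N_r(F).$$
The term $w_J$ pays for all tree edges below height $i_R$. Hence a $\delta$-match of $F^*$ is large enough for step 2 and costs $O(\rho n^{2\delta})\,\mathrm{cost}(D^*)$.

As $k\le n^2$, there are $O(n^\delta\log n)$ iterations. The expected total cost is $O(\rho n^{3\delta}\log^2n)\,OPT$. □

## 3. Approximating $k$-Forest

### 3.1. Finding a matching edge set

Let $\Lambda=1+\lfloor2\log_2n\rfloor$. The *degree* of a cluster in an edge set $F$ is the number of edges of $F$ with an endpoint in it. We call $F$ *uniform* if, at each level, the positive degrees differ by a factor of at most $8L\Lambda^{2L}$. Decompositions of the following kind are standard; compare [1,3].

**Lemma 2.** *Any edge set $F$ can be partitioned in polynomial time into $(\log n)^{O(L)}$ uniform sets.*

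**Proof.** Label each edge with the vector $(j_W)_W$, where its $W$-cluster has degree in $[2^{j_W},2^{j_W+1})$. Keep the edges with the most frequent label. There are at least $|F|/\Lambda^{2L}$ of them, and they touch at most $|F|/2^{j_W}$ clusters of each level $W$.

Repeatedly delete the edges at any $W$-cluster whose current degree is below $2^{j_W}/(4L\Lambda^{2L})$. At most $|F|/(2\Lambda^{2L})$ edges are deleted. So a uniform set of at least $|F|/(2\Lambda^{2L})$ edges remains. Remove it from $F$ and repeat. □

We call the resulting sets the *uniform parts* of $F$.

**Lemma 3.** *Given $F$ and budgets $\lambda_W\ge1$, we can find in polynomial time a set $\mathrm{Cut}(F)\subseteq F$ that touches at most $2\lambda_W$ clusters of each level $W$ and has the following property. If $t_A,t_B\ge1$ satisfy $|W(F)|\le t_A\lambda_W$ for all $A$-levels and $|W(F)|\le t_B\lambda_W$ for all $B$-levels, then $|\mathrm{Cut}(F)|\ge |F|/(L^2t_At_B)$.*

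**Proof.** Order $X(F)$ so that every cluster is an interval. For each $A$-level $W$, cut the order after every $\lceil\lambda_W\rceil$-th cluster. This produces at most $Lt_A$ intervals. Do the same on $B$, and return the edges between the best pair of intervals. □

For a set $S$ of clusters of one level, let $E'[S]$ be the set of edges of $E'$ with an endpoint in a cluster of $S$. The family $\mathcal F(E')$ of *candidates* consists of all sets obtained from a uniform part of $E'$ by at most $2\cdot10^4$ operations. An operation replaces $F$ by a uniform part of $E'[S]$, where $S$ is either $W(F)$ for a level $W$, or the set of $F$-neighbours of one vertex. The family can be listed in polynomial time.

Suppose we are given a uniform set $E$ and positive integers $K$ and $k_W$, which are guesses of the size and cluster counts of the set to be matched. A pair $(t_A,t_B)$ from $\{1,2,4,\dots\}$ is *admissible* if $Kt_At_B\le\rho^{-\delta}|E|$. A nonempty $F\subseteq E$ is *good* for this pair if:

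* **(G1)** $|F|\le\rho^\delta Kt_At_B$;
* **(G2)** every $A$-level $W$ satisfies
$$|W(E)|\le\rho^{1+\delta}k_Wt_A\qquad\text{or}\qquad \frac{|W(F)|}{|F|}\le\frac{\rho^{1+\delta}k_W}{Kt_B},$$
and every $B$-level satisfies the same with $t_A$ and $t_B$ exchanged.

> **Algorithm $\mathcal B$**
>
> **input:** an edge set $E_0$ and a depth $j$, initially $\lceil11/\delta\rceil$. **output:** a list of subsets of $E_0$.
>
> For each uniform part $E$ of $E_0$ and each choice of $K,k_W\in\{1,\dots,n^2\}$:
>
> 1. Let $E'=E$, and create an empty bin for each admissible pair. The bin of $(t_A,t_B)$ is *full* when it holds at least $Kt_At_B$ edges.
> 2. While no bin is full and some $F\in\mathcal F(E')$ is good for an admissible pair, move $F$ from $E'$ to that pair's bin.
> 3. With budgets $\lambda_W=2\rho^{1+2\delta}k_W$, output $\mathrm{Cut}(E)$ and $\mathrm{Cut}(U)$ for every bin $U$.
> 4. If $j>0$, run $\mathcal B$ on every bin with depth $j-1$.

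The recursion has constant depth and polynomial branching, so $\mathcal B$ runs in polynomial time.

**Lemma 4.** *Fix $L$ and $\delta$, and let $n$ be sufficiently large. If $E_0^*\subseteq E_0$ is nonempty and uniform, and $|E_0^*|\ge\rho\max\{|X(E_0^*)|,|Y(E_0^*)|\}$, then $\mathcal B$ outputs a $\delta$-match of $E_0^*$.*

The proof occupies Sections 3.2 and 3.3.

### 3.2. What failure implies

Suppose Lemma 4 fails on a sequence of instances with $n\to\infty$. We may assume that they all have the same numbers of levels. For a nonempty set $S$ depending on $n$, define its *exponent*
$$\langle S\rangle=\lim\log_\rho|S|.$$
We construct only boundedly many sets, and each time we pass to a subsequence on which the relevant limits exist. Polylogarithmic factors do not affect exponents.

Let $F$ be uniform, and let $W'$ be at least as fine as $W$. Every cluster of $W(F)$ has degree of exponent $\langle F\rangle-\langle W(F)\rangle$. The number of clusters of $W'(F)$ that it contains has exponent $\langle W'(F)\rangle-\langle W(F)\rangle$. For uniform sets $F_1\subseteq F_2$, it follows that
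$$0\le\langle W(F_2)\rangle-\langle W(F_1)\rangle\le\langle W'(F_2)\rangle-\langle W'(F_1)\rangle\le\langle F_2\rangle-\langle F_1\rangle.\tag{1}$$

**Choosing a call.** A subset of $E_0^*$ is *substantial* if it has the same exponent as $E_0^*$. Suppose the input of a call contains a substantial set. By Lemma 2, some uniform part $E$ contains a substantial uniform set $E^*$. By (1), the cluster counts of $E^*$ and $E_0^*$ have the same exponents. Consider the iteration for $E$ with $K=|E^*|$ and $k_W=|W(E^*)|$.

No bin becomes full. A full bin $U$ would have $|U|\le2\rho^\delta Kt_At_B$ by (G1). Then (G2) would give $|W(U)|\le t_A\lambda_W$ on $A$ and $|W(U)|\le t_B\lambda_W$ on $B$. By Lemma 3, $\mathrm{Cut}(U)$ would be a $\delta$-match of $E_0^*$.

Every bin therefore has fewer than $\rho^{-\delta}|E|$ edges. If along some subsequence a bin contains a substantial set, we move to the recursive call on that bin. Since $\langle E_0\rangle\le10.26$, this process stops before the depth runs out. Fix the call and iteration where it stops.

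There are $O(\log^2n)$ bins, so at least half of $E^*$ lies in the final set $E'$. Replace $E^*$ by a substantial uniform subset of $E^*\cap E'$. We now have $E^*\subseteq E'\subseteq E$, and
$$\text{no member of }\mathcal F(E')\text{ is good for an admissible pair.}\tag{2}$$

**Global parameters.** Define
$$x_W=\langle W(E)\rangle-\langle W(E^*)\rangle,\qquad z=\langle E\rangle-\langle E^*\rangle,$$
$$m=\langle X(E^*)\rangle+\langle Y(E^*)\rangle-\langle E^*\rangle\ge0,\qquad \sigma=0.13,\qquad\Delta=2+\sigma-m.$$
The density hypothesis gives $\langle X(E^*)\rangle,\langle Y(E^*)\rangle\ge m+1$. Each side has exponent at most $5.13$, so by (1),
$$x_W\le2+\Delta\quad\text{for every level }W.\tag{3}$$

We also have
$$x_X+x_Y-z>2+\delta.\tag{4}$$
Otherwise, using $x_X,x_Y\le z$, the numbers $(x_X-1-\delta)^+$ and $(x_Y-1-\delta)^+$ would sum to at most $z$. Here $a^+=\max\{a,0\}$. Taking them as the exponents of $t_A$ and $t_B$ in Lemma 3 would show that $\mathrm{Cut}(E)$ is a $\delta$-match.

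By (3) and (4), both $z-x_X$ and $z-x_Y$ lie in $[0,\Delta]$. In particular $m\le2.13$.

**Pieces.** A *piece* is a pair $Q=(F,F^*)$ with $F\in\mathcal F(E')$ and $F^*\subseteq F\cap E^*$ nonempty and uniform. Its parameters are
$$\xi_W=\langle W(F)\rangle-\langle W(F^*)\rangle,\qquad\zeta=\langle F\rangle-\langle F^*\rangle,$$
$$f_W=\langle W(E^*)\rangle-\langle W(F^*)\rangle,\qquad f=\langle E^*\rangle-\langle F^*\rangle.$$
Thus $\xi_W$ measures how much larger $F$ is than $F^*$ at level $W$, and $f_W$ measures how much smaller $F^*$ is than $E^*$. By (1), both are nonnegative and nondecreasing as $W$ gets finer, with $\xi_W\le\zeta$ and $f_W\le f$. Applying (1) to $F\subseteq E$ gives
$$(\zeta-\xi_W)-(f-f_W)\le z-x_W.\tag{5}$$

A piece is *saturated* if a side is designated whose finest level $Z$ has $f_Z=f$. Our assumptions are symmetric, so when discussing a saturated piece we call its designated side $A$. We then write
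$$\xi=\xi_X,\qquad P=\zeta-\xi_X,\qquad p=\zeta-\xi_Y,\qquad g=f_Y,\qquad\ell=f-g.$$
These numbers are nonnegative, and $P\le\Delta$ by (5). Primes mark the parameters of a newly constructed piece.

**Lemma 5.** *(a) Let $Q$ be a piece, $W$ a level, and $Z$ the finest level on its side. There is a piece $Q[W]$, saturated on that side, with*
$$f'=f'_W=f_W,\qquad \xi'_W\le\xi_W,\qquad \xi'\le\xi_W+x_Z-x_W.$$

*(b) If $Q$ is saturated, there are saturated pieces with the following parameters.*

| piece | side | $\xi'$ at most | $f'$ |
|---|---|---|---|
| $T(Q)$ | $B$ | $\xi+\Delta-p$ | $g$ |
| $H(Q)$ | $A$ | $p$ | $m+\ell$ |
| $N(Q)$ | $B$ | $P$ | $m$ |

*Moreover, $H(Q)$ satisfies $f'-f'_W\ge f-f_W$ for every $A$-level, and $N(Q)$ satisfies $f'-f'_W\ge g-f_W$ for every $B$-level.*

Each construction uses one operation. We will stay within the number of operations allowed in $\mathcal F(E')$.

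**Proof.** Let $S^*\subseteq S$ be sets of $W$-clusters with $\emptyset\ne S^*\subseteq W(E^*)$. By Lemma 2, some uniform part $F'$ of $E'[S]$ contains a uniform subset $F'^*$ of $E^*[S^*]$ with the same exponent as $E^*[S^*]$. Uniformity of $E^*$ gives
$$f'=\langle W(E^*)\rangle-\langle S^*\rangle\le f'_W\le f'.$$
So the new piece is saturated, and $\xi'_W\le\langle S\rangle-\langle S^*\rangle$. Uniformity of $E$ then gives $\xi'\le\xi'_W+x_Z-x_W$.

Taking $S=W(F)$ and $S^*=W(F^*)$ proves (a). Let $T(Q)=Q[Y]$, and note that $\xi_Y=\xi+P-p$.

For $H(Q)$, let $S$ and $S^*$ be the neighbourhoods in $F$ and $F^*$ of a vertex of $Y(F^*)$. Then $\langle S\rangle-\langle S^*\rangle=p$ and $\langle X(E^*)\rangle-\langle S^*\rangle=m+\ell$. Since $X(F'^*)\subseteq X(F^*)$, a cluster contains no more vertices of the former set than of the latter. This gives $f'-f'_W\ge f-f_W$.

For $N(Q)$, argue in the same way from a vertex of $X(F^*)$. □

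The next lemma restates (2) in terms of exponents.

**Lemma 6.** *Let $Q$ be saturated, $0\le\alpha\le1+P$ and $\ell\le\beta\le1+p$. Suppose that*

1. *$f-f_W+\xi_W-\xi\le\alpha$ for every $A$-level with $x_W>2+p-\beta$;*
2. *$f-f_W\le\beta$ for every $B$-level with $x_W>2+P-\alpha$.*

*Then $\xi-p>2+f-\alpha-\beta$.*

Since $\xi_W\le\xi$, the inequality in condition 1 holds whenever $f-f_W\le\alpha$.

**Proof.** Let $t_A$ and $t_B$ be powers of two with exponents $\theta_A=1+p-\beta$ and $\theta_B=1+P-\alpha$. By (5), $\theta_A\le1+z-x_Y$ and $\theta_B\le1+z-x_X$. By (4), $\theta_A+\theta_B<z-\delta$, so the pair is admissible.

An $A$-level with $x_W\le1+\theta_A$ satisfies the first alternative of (G2), as does a $B$-level with $x_W\le1+\theta_B$. For any level, the ratio of $|W(F)|/|F|$ to $k_W/K$ has exponent $f-f_W+\xi_W-\zeta$. For the remaining $A$-levels this is at most $\alpha-P=1-\theta_B$. For the remaining $B$-levels it is at most $\beta-p=1-\theta_A$. Thus (G2) holds.

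By (2), condition (G1) fails. Hence $\xi+P-f=\langle F\rangle-\langle E^*\rangle>\theta_A+\theta_B$, which is the claim. □

Write $\omega(a)=\min\{1,2-a\}$.

**Lemma 7.** *(a) Let $Q$ be saturated with $f\le1$, and let $M$ be the maximum of $f-f_W+\xi_W$ over the $A$-levels. Then $p<M-2\le\xi+f-2$. In particular $\xi+f>2$.*

*(b) Let $Q$ be any piece, $W$ a level and $a\ge\xi_W$. If $W$ is finest on its side, or if $x_W\ge\Delta+a$, then $f_W>\omega(a)$.*

**Proof.** For (a), apply Lemma 6 with $\alpha=M-\xi\in[0,f]$ and $\beta=f$.

For (b), suppose $f_W\le\omega(a)$. Then $a\le2$, and $Q[W]$ has $f'\le1$. Levels at least as fine as $W$ contribute at most $a+x_Z-x_W\le2$ to its maximum $M$, by (3). Coarser levels contribute at most $f_W+a\le2$. So $M\le2$, contradicting (a). □

**Lemma 8.** *Every saturated piece with $f\le2$ has $f+2\xi>4-2\Delta$.*

**Proof.** Suppose not. Put $a=\max\{\xi,1-\Delta\}$ and $s=2-\Delta-a$. Then $0\le f/2\le s\le1$ and $\omega(a)\ge s$. Take $\alpha=f-\omega(a)\le s$ and $\beta=p+s$. Lemma 7(b) at level $X$ gives $\alpha>0$.

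An $A$-level with $x_W>2+p-\beta=\Delta+a$ has $f-f_W<\alpha$, by Lemma 7(b).

Every $B$-level has $\xi_W\le a+P$, and $2+P-\alpha\ge\Delta+a+P$. So if $W=Y$ or $x_W>2+P-\alpha$, Lemma 7(b) gives $f_W>\omega(a+P)\ge s$. Hence $f-f_W<s\le\beta$ for these levels. In particular $\ell\le\beta$.

Lemma 6 now yields $\xi>2+\omega(a)-s\ge2$. But $\xi\le a\le2$. □

**Lemma 9.** *Let $Q$ be saturated with $\xi\le f$. There is a saturated piece with $\xi'\le\xi+\Delta+1$ and $f'\le f-1$. If $f\le2$, there is also one with $\xi''\le\xi+\Delta-1$ and $f''\le f+m-1$.*

**Proof.** If $\ell>1+p$, let $W=Y$. Otherwise take $\alpha=1$ and $\beta=1+p$ in Lemma 6. Its conclusion would be $\xi>f$, so some level $W$ violates condition 1 or 2. That level is an $A$-level with $x_W>1$ or a $B$-level with $x_W>1+P$.

In all cases $f_W<f-1$ and $\xi_W\le\xi+\Delta$. By (3), also $\xi_W+x_Z-x_W\le\xi+\Delta+1$. So $Q[W]$ is the first piece.

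If $f\le2$, Lemma 7(a) applies to $Q[W]$ with $M\le\xi+\Delta+1$. Then $H(Q[W])$ is the second piece. □

The last inequality bounds how scattered a piece is on both sides at once, using its own neighbourhoods.

**Lemma 10.** *Let $Q$ be saturated, with $m+\ell\le2\omega(\Delta)$ and $m+\ell+p\le2+\omega(\Delta)$. Then*
$$\xi+m+\ell>3+\min\{p,1\}.$$

**Proof.** Put $\alpha=m+\ell-\omega(p)$ and $\mu=m-\omega(P)$. Apply Lemma 7(b) to $H(Q)$ and $N(Q)$. At their finest levels it gives $\alpha>0$ and $\mu>0$. Together with the last sentence of Lemma 5, it also gives
$$f-f_W<\alpha\quad\text{for $A$-levels with }x_W\ge\Delta+p,$$
$$g-f_W<\mu\quad\text{for $B$-levels with }x_W\ge\Delta+P.$$

Let $\beta=\ell+\min\{g,\mu\}$, so that $\ell\le\beta\le f$. The hypotheses imply
$$\alpha=\max\{m+\ell-1,\ m+\ell+p-2\}\le\omega(\Delta),\qquad\beta\le\ell+m-\omega(\Delta)\le\omega(\Delta).$$
Hence $\alpha,\beta\le1$, $\ 2+p-\beta\ge\Delta+p$ and $2+P-\alpha\ge\Delta+P$. Lemma 6 applies and gives $\xi-p>2-\alpha$, which is the claim. □

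### 3.3. Completing the proof of Lemma 4

Some uniform part of $E'$ contains a substantial uniform subset of $E^*$. This gives a saturated piece with $f=0$. Applying $N$ to it gives a saturated piece $Q_0$ with $\xi\le\Delta$ and $f=m$. We derive a contradiction for every $m\in[0,2.13]$. Cases 1 and 2 use fewer than ten operations.

**Case 1: $m\ge1.51$.** If $m\le2$, then $m+4\Delta=8.52-3m<4$, so $Q_0$ contradicts Lemma 8.

If $m>2$, then $\Delta<0.13$. Lemma 9 turns $Q_0$ into a piece with $f'\le m-1\le2$ and
$$f'+2\xi'\le m+1+4\Delta=3.13+3\Delta<4-2\Delta.$$
This again contradicts Lemma 8.

**Case 2: $m\le0.87=1-\sigma$.** We first show that
$$\text{no saturated piece has }f\le2-m\text{ and }\xi+f\le2-\sigma.\tag{6}$$
By Lemma 7(a), such a piece has $f>1$, and hence $\xi\le f$. Lemma 9 then gives a piece with $f''\le1$ and $\xi''+f''\le\xi+f+\sigma\le2$. This contradicts Lemma 7(a), proving (6).

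Lemma 7(a) shows that $Q_0$ has $p<\sigma$. If $m\le2/3$, then $H(Q_0)$ has $\xi'<\sigma$ and $f'\le2m\le2-m$, contradicting (6).

Now let $m>2/3$. Here $\omega(\Delta)=m-\sigma$. If $Q_0$ had $\ell\le m-2\sigma$, Lemma 10 would give $3<\xi+m+\ell\le2+m-\sigma$, which is false. So $Q_0$ has $g<2\sigma$.

Let $Q_1=T(Q_0)$, and mark its parameters with the subscript 1. We have $\xi_1\le2\Delta$ and $\ell_1\le f_1<2\sigma$. Lemma 7(a) gives $p_1<2-2m+4\sigma$. Since $m>4\sigma$, both hypotheses of Lemma 10 hold for $Q_1$. Therefore
$$3+\min\{p_1,1\}<2\Delta+m+2\sigma=4-m+4\sigma<4,$$
so $p_1<1-m+4\sigma$. Then $H(Q_1)$ has $f'<m+2\sigma\le2-m$ and $\xi'+f'<1+6\sigma<2-\sigma$. This contradicts (6).

**Case 3: $0.87<m<1.51$.** Put $t=1-m$ and $\eta=0.001$, and choose $\gamma$ as follows.

| range of $m$ | $(0.87,1)$ | $[1,1.05)$ | $[1.05,1.1)$ | $[1.1,1.51)$ |
|---|---|---|---|---|
| $\gamma$ | $1.53+4.2t$ | $1.53$ | $1.4$ | $1.3$ |

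Let $h=2-\gamma m-\eta$. In the first range, $h=0.469-2.67t+4.2t^2$. We always have $0<h<0.6$, and $h>0.192$ when $m\le1.14$. Also,
$$\Delta+\eta\le\gamma\min\{2-m,\ m-0.26\}=\gamma\,(2\omega(\Delta)-m).\tag{7}$$
In the first range, (7) reads $0.0012+0.578t-4.2t^2\ge0$, which holds for $0<t<0.13$. In the other ranges it follows from its validity at the endpoints, by concavity.

Give each saturated piece the potential $\xi+\gamma f\ge0$. Start from $Q_0$, whose potential is below 4. Replace the current piece $Q$ by $T(Q)$, $H(Q)$ or $H(T(Q))$ whenever this lowers the potential by at least $\eta$. There are at most 4000 replacements, so we stay within the allowed number of operations.

Let $Q$ be the final piece, and put $b=\Delta-p-\gamma\ell$. Comparing $Q$ with $T(Q)$ and with $H(Q)$ gives
$$b>-\eta,\qquad\xi-p<2-h-\gamma g.\tag{8}$$
If $g\le1$, Lemma 7(a) applied to $T(Q)$ shows that $H(T(Q))$ has
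$$\xi''<\xi+\Delta-p+g-2,\qquad f''\le m+g.\tag{9}$$
Comparing $Q$ with this piece gives
$$b+g>h.\tag{10}$$
If $g>1$, then (10) follows from (8).

By (8), $\gamma\ell+p<\Delta+\eta$. With (7), this gives $m+\ell\le2\omega(\Delta)$. It also gives $m+\ell+p<2.131<2+\omega(\Delta)$. So Lemma 10 applies, and with (8) it yields
$$\ell+(p-1)^+>h+t+\gamma g.$$

Suppose $p>1$. Then $\Delta>1-\eta$, so $m<1.14$ and $h>0.192$. On the other hand, the last inequality and (10) give $\Delta\ge b+p+\ell>2+2h-m$. That means $2h<\sigma$, a contradiction. Therefore $p\le1$ and
$$\ell>h+t+\gamma g.\tag{11}$$

Since $m+\ell\le2$, Lemma 8 applies to $H(Q)$ and gives $m+\ell+2p>4-2\Delta$. Substituting $p=\Delta-b-\gamma\ell$, we get
$$(\gamma-\tfrac12)\ell+b<2.26-1.5m.\tag{12}$$
Combining (10), (11) and (12),
$$(\gamma+\tfrac12)h+(\gamma-\tfrac12)t+(\gamma^2-\tfrac\gamma2-1)g-2.26+1.5m<0.\tag{13}$$
The coefficient of $g$ is positive because $\gamma\ge1.3$. We now treat the four ranges.

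*Range $0.87<m<1$.* If $g\le t$, the piece in (9) has $f''\le1$. Lemma 7(a) and (8) then give
$$h<\sigma+(2-\gamma)g\le0.13+0.47\cdot0.13<0.192,$$
which is false. So $g>t$, and the left side of (13) is at least
$$0.19207-3.3444t+12.264t^2+35.28t^3.$$
Since $t(t-0.1)^2\ge0$, this is at least $0.19207-3.6972t+19.32t^2$. This quadratic has negative discriminant and is therefore positive, contradicting (13).

*Range $1\le m<1.05$.* The left side of (13) is at least $2.82797-2.6359m>0$.

*Range $1.05\le m<1.1$.* It is at least $2.4381-2.06m>0$.

*Range $1.1\le m<1.51$.* It is at least $2.1382-1.64m$, so (13) forces $m>1.3$. By (8) and (12),
$$\ell<2.82625-1.875m<0.39.$$
By (11), $1.3g<\ell+m-1<1.82625-0.875m<0.69$. Thus $f=\ell+g<1$.

Lemma 7(a) and (8) now give $\ell>h+0.3g$. Using (12), (10) and (8),
$$2.26-1.5m>0.8h+0.24(b+g)+0.76b>1.04h-\eta=2.07796-1.352m.$$
This implies $m<1.24$, a contradiction.

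All cases are impossible, which proves Lemma 4. □

### 3.4. The algorithm for $k$-Forest

It remains to remove the hypotheses on $E_0^*$ in Lemma 4.

**Lemma 11.** *Selectors exist for all constants $L$ and $\delta>0$.*

**Proof.** We use induction on the total number of levels, for all $\delta$ simultaneously. If each side has one level, the graph has at most one edge and there is nothing to prove. Otherwise we use the following polynomial-time algorithm.

> **Algorithm $\mathcal C$**
>
> **input:** a layered graph $E_0$. **output:** a list of subsets of $E_0$.
>
> 1. Output the list produced by $\mathcal B$ with parameter $\delta/2$.
> 2. For each side with at least two levels and each $w\in\{1,\dots,n\}$, delete the finest level of that side and contract the clusters of the next one to vertices. Keep one edge for each pair joined by at least $w$ parallel edges. Run the inductive selector with parameter $\delta/2$.
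> 3. For each set returned and each $K\le n^2$, replace every edge by $w$ original edges. Output the result, truncated to at most $K$ edges.

Let $E^*$ be the largest uniform part of the set to be matched, and let $K=|E^*|$. This loses only a polylogarithmic factor. If $E^*$ satisfies the density hypothesis of Lemma 4, step 1 succeeds.

Otherwise, say $K<\rho|X(E^*)|$. We may assume that $A$ has at least two levels. If it does not, then $|A|=1$ and $K=|Y(E^*)|$, so we can use $B$ instead.

Contract side $A$ as in step 2. For some power of two $w$, the pairs carrying between $w$ and $2w$ edges of $E^*$ account for $\Omega(K/\log n)$ of its edges. By induction, step 2 finds a $(\delta/2)$-match of this set of pairs.

Step 3 turns it into a set $F$ of $\Omega(n^{-\delta/2}K/\log n)$ edges. This set obeys the required bound at every level other than $X$. At level $X$ we have $|X(F)|\le K<\rho|X(E^*)|$. Hence $F$ is a $\delta$-match for large $n$. □

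**Theorem 12 (Main Theorem).** *For every fixed $\varepsilon>0$, $k$-Forest on undirected $n$-vertex graphs with nonnegative edge costs has a randomized polynomial-time algorithm with expected approximation ratio $O(n^{100/513+\varepsilon})$. In particular, it can be approximated within expected ratio $O(n^{0.195})$.*

**Proof.** Run algorithm $\mathcal A$ with algorithm $\mathcal C$ as its selector, and apply Lemmas 1 and 11. □

## 4. Discussion

Randomness is used only to sample the tree, and the output is always feasible. Keeping the best of several runs makes the ratio hold with high probability.

The theorem also applies to vehicle routing. The minimum-ratio version of $k$-Forest allows repeated requests. It asks for a tree, together with between 1 and $k$ requests that the tree connects, of least cost per request. Gupta et al. [7] showed that an $\alpha$-approximation for this version gives an $O(\alpha\log^2n)$-approximation for non-preemptive Dial-a-Ride; see also [12].

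**Corollary 13.** *Single-vehicle non-preemptive Dial-a-Ride in $n$-point metrics has a randomized polynomial-time $O(n^{0.195})$-approximation algorithm.*

**Proof.** We remove multiplicities as in [12]. Suppose an optimal minimum-ratio solution selects $r$ requests. Discard the pairs selected fewer than $r/(2n^2)$ times, and group the others by powers of two. For some power of two $w$ and some $j$, the solution connects $j$ distinct pairs of multiplicity at least $w$, where $jw=\Omega(r/\log n)$ and $jw\le k$.

For every power of two $w$ and every $j\le n^2$ with $jw\le k$, apply Theorem 12 to the pairs of multiplicity at least $w$, with target $j$ when this is feasible. Select $w$ copies of each of $j$ connected pairs, and keep the component of least ratio. The best result has approximation ratio $O(n^{100/513+\varepsilon}\log n)$. For small $\varepsilon$, all logarithmic factors are absorbed in $O(n^{0.195})$. □

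We do not claim that the exponent $100/513$ is optimal, even for algorithm $\mathcal B$. Our analysis does not reach the exponent $3-2\sqrt2$ known for stars [4], and we leave open whether general graphs admit it.
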